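\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\rd}{\operatorname{rd}}

\title{Quantum eigenvalue transformation under a resolvent bound:\\ query--ancilla tradeoffs and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum singular value transformation needs one additional ancilla qubit, whereas algorithms for functions of non-normal matrices carry a register of quadrature nodes or time steps. We determine the price of shrinking this register under the resolvent bound assumed by contour integral algorithms. The task is to apply $f(A)$ to one copy of an unknown state, with small error, polynomial normalization and $a\ge4$ additional ancilla qubits. Let $A$ have block-encoding factor $\alpha$ and resolvent at most $\gamma$ on the closed right half-plane. If $T\le\gamma$ and $\alpha T$ exceeds a polylogarithmic threshold, then $\ee^{AT}$ takes $\widetilde\Theta(\alpha\gamma(1+\alpha T/2^a))$ queries. So the cost can grow quadratically when the register is removed. For the unit disk and $\alpha\ge8$, we prove such bounds for every holomorphic function bounded by one, with $\alpha T$ replaced by its degree of rational approximation. There the upper and lower bounds measure this degree at different accuracies and radii, and the lower bound again needs a polylogarithmic threshold. The lower bounds allow arbitrary gates, mid-circuit measurements and unlimited classical memory. They come from a polynomial method for determinants.
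\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in scientific computing come down to applying a matrix function $f(A)$ to a vector. Differential equations need the exponential, stationary iterations need powers, and eigenvalue problems need spectral projectors. If $A$ is given by a block-encoding, a quantum computer can carry out such tasks with a number of queries that does not depend explicitly on the dimension.

For Hermitian matrices, quantum singular value transformation (QSVT)~\cite{GSLW} controls two costs at once. It implements a bounded real polynomial of degree $d$ and definite parity with $d$ queries and one additional ancilla qubit. For a non-normal matrix, $f(A)$ is an eigenvalue transformation and QSVT does not apply directly.

A general replacement is the contour integral approach of Takahira, Ohashi, Sogabe and Usuda~\cite{TOSU}, analyzed by Jiang and An~\cite{JA}. It writes $f(A)$ as a sum of resolvents and computes them all in superposition. If the block-encoding factor is $\alpha$ and the resolvent is at most $\gamma$ on the contour, it block-encodes $f(A)$ with $\widetilde\Or(\alpha\gamma)$ queries. The nodes are indexed by a register of logarithmic size. Jiang and An also remove this register by sampling the nodes, which leaves three ancilla qubits. That variant, however, only estimates expectation values.

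Can eigenvalue transformation, like QSVT, be efficient in queries and in ancilla qubits at the same time? We show that under a resolvent bound it cannot, and we identify the obstruction. An algorithm with few queries and few ancilla qubits forces $f$ to have a rational approximation of low degree. Conversely, such an approximation yields an algorithm. Roughly speaking, no algorithm does better than summing resolvents in batches of $2^a$.

\subsection{Problem statement}

Let $U_A$ be an exact block-encoding of $A\in\mathbb C^{N\times N}$ with factor $\alpha$ and $a_0$ ancilla qubits. As in~\cite{JA}, we count only the \emph{additional} ancilla qubits.

\begin{definition}[Resolvent class]
For an open set $\DD\subset\mathbb C$, the class $\CC(\DD,\alpha,\gamma)$ consists of the matrices $A$, of any dimension, with $\|A\|\le\alpha$, spectrum in $\DD$, and $\|(z-A)^{-1}\|\le\gamma$ for all $z\notin\DD$.
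\end{definition}

If $\DD$ is the interior of a contour $\Gamma$, the maximum principle shows that it suffices to bound the resolvent on $\Gamma$. This is the hypothesis of~\cite{JA}.

An \emph{algorithm with $a$ ancilla qubits and $Q$ queries} acts on $\mathbb C^{2^a}\otimes\mathbb C^{2^{a_0}}\otimes\mathbb C^N$ and starts in $\ket0\ket0\ket\psi$. It alternates measurements with at most $Q$ queries. A measurement is any finite family of operators $M_x$, independent of $U_A$, with $\sum_xM_x^\dagger M_x=I$. A query has the form
\[
\sum_{j=0}^{2^a-1}\ket j\bra j\otimes U_A^{n_j},\qquad n_j\in\{-1,0,1\}.
\]
Both may depend on all earlier outcomes. This covers arbitrary gates, resets and classical randomness. At the end all ancilla qubits are measured, and the record $\omega$ of outcomes is accepted or rejected. Each record defines an $N\times N$ matrix $K_\omega$ that maps the input to the unnormalized output. For \emph{every} unitary oracle,
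\begin{equation}\label{eq:complete}
\sum_\omega K_\omega^\dagger K_\omega=I.
\end{equation}

\begin{definition}[Implementation of a matrix function]\label{def:impl}
An algorithm is a $(\beta,\epsilon)$-implementation of $f$ on a class of matrices if the following holds for every $A$ in the class and every block-encoding $U_A$. There are scalars $\lambda_\omega$, which may depend on $U_A$, such that for all unit vectors $\psi$,
\[
\sum_{\omega\ \mathrm{accepted}}|\lambda_\omega|^2=1,\qquad
\sum_{\omega\ \mathrm{accepted}}\|(\beta K_\omega-\lambda_\omega f(A))\psi\|^2\le\epsilon^2 .
\]
The algorithm may depend on $N$ and $a_0$, but the bounds $a$ and $Q$ may not.
\end{definition}

Such an algorithm accepts with probability about $\|f(A)\psi\|^2/\beta^2$, and it then holds the normalized state up to error $\Or(\epsilon/\|f(A)\psi\|)$. A block-encoding of $f(A)$ with factor $\beta$ and error $\epsilon$ is the special case with unitary gates and one accepted record.

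Lower bounds always assume $\beta\ge1$ and $0<\epsilon\le1/2$. We write
\begin{equation}\label{eq:logs}
\Lambda=\ln(2\beta/\epsilon),\qquad g=\lceil16\Lambda^3\rceil,\qquad L=\ln(2\alpha\gamma\beta/\epsilon).
\end{equation}
We assume $\alpha\gamma\ge1$. A tilde hides powers of $L$, and $C$ denotes a sufficiently large absolute constant.

\subsection{Main results}

\subsubsection{Contour integrals with any number of ancilla qubits}

\begin{result}[Informal version of Theorem~\ref{thm:upper}]
Let $\Gamma$ have length $l$ and lie in a disk $|z|=\Or(\alpha)$, and let $f$ be holomorphic inside $\Gamma$ with $|f|\le B$. For every $a\ge4$, $f$ can be implemented on the resolvent class with $\beta=\Or(Bl\gamma)$ and $\widetilde\Or(\alpha\gamma(1+l\gamma/2^a))$ queries.
\end{result}

This upper bound uses standard tools. Our main contribution is the lower bounds that follow.

\subsubsection{Rational approximation governs the tradeoff}

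Let $\mathbb D$ be the open unit disk. Let $\rd(f;\rho,\eta)$ be the least degree of a rational function that is within $\eta$ of $f$ on $|z|\le\rho$.

\begin{result}[Informal version of Theorem~\ref{thm:rational}]\label{res:rational}
Let $f$ be holomorphic on $\mathbb D$ with $|f|\le1$, let $\alpha\ge8$ and $\gamma\ge30$, and put
\begin{equation}\label{eq:rpm}
r_-=\rd\Big(f;1-\frac6\gamma,\,10\epsilon\ln\gamma\Big),\qquad
r_+=\rd\Big(f;1-\frac1{2\gamma},\,\frac{\epsilon}{8\gamma}\Big).
\end{equation}
Suppose $a\ge4$, $\beta\ge C\gamma\log(r_++2)$ and $\min\{\gamma,r_-\}\ge CL^4$. Then the optimal number of queries $Q$ for a $(\beta,\epsilon)$-implementation of $f$ on $\CC(\mathbb D,\alpha,\gamma)$ satisfies
\[
\widetilde\Omega\Big(\alpha\gamma\Big(1+\frac{r_-}{2^a}\Big)\Big)\le Q\le\widetilde\Or\Big(\alpha\gamma\Big(1+\frac{r_+}{2^a}\Big)\Big).
\]
\end{result}

In QSVT the cost of a function is its polynomial degree. Here the rational degree fixes the size of the ancilla space that is needed to reach $\widetilde\Or(\alpha\gamma)$ queries.

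\subsubsection{Applications}

\paragraph{Linear differential equations.}
Consider asymptotically stable equations $x'=Ax$ whose resolvent is at most $\gamma$ on $\operatorname{Re}z\ge0$. Let $\epsilon\le1/2000$, $\beta\ge C\alpha\gamma$ and $CL^8\le\alpha T\le\alpha\gamma$. Then $\ee^{AT}$ takes $\widetilde\Theta(\alpha\gamma(1+\alpha T/2^a))$ queries for every $a\ge4$ (Theorem~\ref{thm:ode}). In particular, $\log_2(\alpha T)\pm\Or(\log L)$ ancilla qubits are necessary and sufficient for $\widetilde\Or(\alpha\gamma)$ queries. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
\hline\hline
Method & Output & Ancilla qubits & Queries per run\\\hline
Contour integral~\cite{JA} & state & $\Or(\log(\alpha\gamma/\epsilon))$ & $\widetilde\Or(\alpha\gamma)$\\
Sampled contour integral~\cite{JA} & expectation value & $3$ & $\widetilde\Or(\alpha\gamma)$\\\hline
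This work & state & $4$ & $\widetilde\Theta(\alpha^2\gamma T)$\\
This work & state & $a\ge4$ & $\widetilde\Theta(\alpha\gamma(1+\alpha T/2^a))$\\
\hline\hline
\end{tabular}
\caption{Cost of $\ee^{AT}$ for stable matrices with a resolvent bound, in the range of Theorem~\ref{thm:ode}.}\label{tab}
\end{table}

\paragraph{Spectral projectors and matrix polynomials.}
Under analogous conditions, the sign function has the same tradeoff with $\alpha\gamma$ in place of $\alpha T$, and $A^d$ has it with $d$ in place of $\alpha T$. A separation also holds under the assumption $\sup_s\|A^s\|\le\kappa$. For $d\ge\kappa^3$ up to logarithmic factors, $A^d$ then takes $\widetilde\Or(\alpha\kappa d)$ queries with a full register and $\widetilde\Omega(\alpha\kappa^2d/2^a)$ queries with $a$ ancilla qubits.

\paragraph{Idea of the lower bound.}
Let the oracle depend on an angle $\theta$ only inside a subspace of small dimension. With $a$ ancilla qubits, about $2^a$ orthogonal states can occupy this subspace during one query. So a $k\times k$ minor of $K_\omega$ has degree about $2^aQ$ in $\ee^{\ii\theta}$, however large $k$ is. We construct matrices $A$ for which one block of $f(A)$ is the Hankel matrix of $f$, multiplied by a scalar that varies on the scale $\theta\approx1/(\alpha\gamma)$. If the Hankel matrix has $k$ large singular values, some minor varies $k$ times faster. This forces $2^aQ\gtrsim\alpha\gamma k$.

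\subsection{Related works}

The closest works are~\cite{TOSU,JA}, whose circuit is our subroutine. The sampled algorithm in~\cite{JA} builds on the single-ancilla linear combination of unitaries (LCU) in~\cite{Chak}. Other approaches to eigenvalue transformation use generating functions~\cite{LS}, Hamiltonian simulation~\cite{NY}, Hermitian transformations~\cite{WLCL}, or a counter of failed branches~\cite{GLS}. Dalzell and Su~\cite{DS} reduce the normalization of the resolvent integral for spectral projectors. For differential equations, linear system methods store a clock~\cite{BCOW,Krovi}, and time marching~\cite{FLT} applies the steps one after another.

The lower bounds on ancilla qubits that we know in this area concern restricted circuit families. Vasconcelos and Gily\'en~\cite{VG} treat exact products of block-encodings in a class of circuits. Zhang and Shao~\cite{ZS} prove an ancilla--query tradeoff for a repeated-query LCU architecture. Exact degree-preserving completions of noncommutative polynomials are treated in~\cite{FR}. Our bounds concern approximate functions of a single matrix and place no restriction on the gates. The time--space tradeoffs in~\cite{BKW} are for a different model, with queries to matrix entries and classical output.

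Our proof is a variant of the polynomial method~\cite{BBCMW}; see~\cite{MS} for the role of polynomial degree in the Hermitian case. Measuring a system by the degrees of its minors is the idea behind the McMillan degree in systems theory. The link between Hankel matrices and rational approximation is due to Adamyan, Arov and Krein~\cite{AAK}.

\subsection{Discussions}

An algorithm with $a$ ancilla qubits stores about $2^a$ vectors of length $N$, but this alone does not explain our bounds. In exact arithmetic, a classical computer obtains $A^d\psi$ from $d$ matrix--vector products with two vectors of memory. The extra quantum cost comes from limited memory together with~\eqref{eq:complete}.

The results have the following limits. The lower bounds concern one run on one copy of the input. They survive a preliminary stage that learns about $A$ (Appendix~\ref{app}), but we do not treat algorithms that also query a preparation circuit for $\psi$ and its inverse. We prove no separation for dissipative matrices, or under a bound on the eigenvector condition number. These cases remain open here. Finally, we count queries and qubits rather than gates, and the powers of $L$ are not optimized.

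\subsection{Organization}

Section~\ref{sec:prelim} collects preliminary results. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:complexity} proves the general upper and lower bounds. Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:prelim}

We write $R_A(z)=(z-A)^{-1}$, and $s_1\ge s_2\ge\cdots$ for singular values. We use Weyl's inequality $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$. In particular, $s_j(X+Y)\ge s_{j+p}(X)$ if $Y$ has rank at most $p$.

\subsection{Cauchy's integral and numerical discretization}

\begin{lemma}\label{lem:disc}
Let $\Gamma$ be a rectifiable Jordan curve of length $l$ around the spectrum of $A$. Let $f$ be holomorphic inside $\Gamma$ and continuous up to $\Gamma$, with $|f|\le B$. Suppose $\|R_A(z)\|\le\gamma'$ within distance $\delta$ of $\Gamma$. For every $q\ge1$ there are $M=q\lceil4l/\delta\rceil$ nodes $z_k$ within distance $\delta/2$ of $\Gamma$ and weights $c_k$, all independent of $A$, such that
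\[
\|c\|_1\le\frac{Bl}{\pi},\qquad \Big\|f(A)-\sum_kc_kR_A(z_k)\Big\|\le Bl\gamma'2^{-q}.
\]
\end{lemma}

\begin{proof}
Cut $\Gamma$ into $\lceil4l/\delta\rceil$ arcs of length at most $\delta/4$, and fix a point $\zeta_0$ on one of them. Write $R_A(\zeta_0+\delta x/2)=\sum_nR_nx^n$, where $\|R_n\|\le\gamma'2^{-n}$ by Cauchy's estimate. Points $\zeta=\zeta_0+\delta x/2$ of the arc have $|x|\le1/2$, and
\[
\frac1q\sum_{w^q=1}\frac{R_A(\zeta_0+\delta w/2)}{1-x/w}=\sum_{n\equiv n'\ (\mathrm{mod}\ q)}R_nx^{n'} .
\]
The terms with $n=n'$ sum to $R_A(\zeta)$, and the others have total norm at most $6\gamma'2^{-q}$. Substitute the left side for $R_A(\zeta)$, arc by arc, in $f(A)=\frac1{2\pi\ii}\oint_\Gamma f(\zeta)R_A(\zeta)\,\mathrm d\zeta$. The bound on the weights follows from $|1-x/w|\ge1/2$.
\end{proof}

\subsection{Sums of resolvents by QSVT and LCU}

The next lemma summarizes the circuit of~\cite{TOSU} as analyzed in~\cite[Sections 3.1 and 4.1]{JA}. It uses a node register, one qubit to form $z_k-A$, and one qubit for inversion by QSVT.

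\begin{lemma}\label{lem:circuit}
Let $z_1,\dots,z_M$ satisfy $|z_k|=\Or(\alpha)$ and $\|R_A(z_k)\|\le\gamma'$. Let $c\neq0$ and $0<\eta\le1/2$. There are a known number $\nu=\Or(\gamma'\|c\|_1)$ and a unitary circuit whose top-left block is within $\eta$ of $\nu^{-1}\sum_kc_kR_A(z_k)$. The circuit uses $\lceil\log_2M\rceil+2$ additional ancilla qubits and $\Or(\alpha\gamma'\log(1/\eta))$ queries.
\end{lemma}

\subsection{Hankel matrices and rational approximation}

For a bounded holomorphic function $h=\sum_nh_nz^n$ on $\mathbb D$, let $H_h=(h_{i+j+1})_{i,j\ge0}$. The Adamyan--Arov--Krein theorem~\cite{AAK},~\cite[Chapter 4]{Peller} gives the following for every $r\ge0$. There are a rational function $P$ of degree at most $r$, without poles in $\overline{\mathbb D}$, and a function $\phi\in L^\infty(\partial\mathbb D)$, such that
\begin{equation}\label{eq:aak}
\|\phi\|_\infty=s_{r+1}(H_h),\qquad h(z)-P(z)=\sum_{n\ge1}\widehat\phi(n)z^n .
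\end{equation}

\begin{lemma}\label{lem:aak}
Let $f$ be holomorphic on $\mathbb D$, $\gamma\ge30$, $\rho=1-3/\gamma$ and $h(z)=f(\rho z)$. If $s_{r+1}(H_h)\le\eta$, then $\rd(f;1-6/\gamma,\eta\ln\gamma)\le r$.
\end{lemma}

\begin{proof}
For $|z|\le\rho$, the series in~\eqref{eq:aak} has modulus at most
\[
\frac{\eta}{2\pi}\int_0^{2\pi}\frac{\mathrm dx}{|1-\rho\ee^{\ii x}|}
=\eta\sum_{n\ge0}\binom{2n}{n}^2\frac{\rho^{2n}}{16^n}
\le\eta\Big(1+\frac1\pi\ln\frac1{1-\rho^2}\Big)\le\eta\ln\gamma .
\]
So $P(z/\rho)$ approximates $f$ to this accuracy on $|z|\le\rho^2$, and $\rho^2\ge1-6/\gamma$.
\end{proof}

\section{Quantum algorithms}\label{sec:alg}

\subsection{Summing resolvents in batches}

Part (i) below adds matrices by multiplying shears, as in the register programs of Ben-Or and Cleve~\cite{BC}. Part (ii) extracts a sum from a product of Hamiltonian evolutions, in the spirit of~\cite{ZS}.

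\begin{proposition}\label{prop:batch}
In the setting of Lemma~\ref{lem:circuit}, let $S(z)=\sum_kc_k/(z_k-z)$, let $L_0=\log(2+\gamma'\|c\|_1/\epsilon)$, and let $b\ge0$ be an integer. Each of the following uses $\Or(\alpha\gamma'L_0\lceil M/2^b\rceil)$ queries.
\begin{enumerate}
\item[(i)] An $(\Or(\gamma'\|c\|_1),\epsilon)$-implementation of $S$ with $b+4$ ancilla qubits.
\item[(ii)] A unitary block-encoding of $S(A)$ with error $\epsilon$, factor $\Or(\gamma'\|c\|_1\log(2+L_0))$ and $b+\Or(\log(2+L_0))$ ancilla qubits.
\end{enumerate}
\end{proposition}

\begin{proof}
Split the nodes into $\lceil M/2^b\rceil$ batches of size at most $2^b$. For batch $j$, Lemma~\ref{lem:circuit} gives a unitary $V_j$ with top-left block $F_j$ and factor $\nu_j$. Put $\nu=\sum_j\nu_j=\Or(\gamma'\|c\|_1)$ and $p_j=\nu_j/\nu$. With $\eta=\min\{1,\epsilon/\nu\}/2$, the matrix $\nu\sum_jp_jF_j$ is within $\epsilon/2$ of $S(A)$.

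(i) Add an accumulator qubit. To block-encode $\ket1\bra0\otimes F_j$, apply $V_j$ if the accumulator is $0$, flip an ancilla qubit of $V_j$ if it is $1$, and then flip the accumulator. LCU with one more qubit block-encodes $(I+p_j\ket1\bra0\otimes F_j)/(1+p_j)$. Apply these circuits in turn. After each one, measure all ancilla qubits except the accumulator, and reject unless they are zero. We have
\[
\prod_j\big(I+p_j\ket1\bra0\otimes F_j\big)=I+\ket1\bra0\otimes\sum_jp_jF_j .
\]
Accepting when the accumulator ends in $1$ gives the claim, with $\beta=\nu\prod_j(1+p_j)\le\ee\nu$.

(ii) Let $G_j=\ket1\bra0\otimes V_j+\ket0\bra1\otimes V_j^\dagger$. The unitary $\ee^{\ii xG_j}$ is a one-qubit rotation conjugated by a controlled $V_j$. The product $\Phi(x)=\prod_j\ee^{\ii xp_jG_j}$ has $\Phi'(0)=\ii\sum_jp_jG_j$, which contains $\ii\sum_jp_jF_j$ as a block. All derivatives of $\Phi$ have norm at most $1$ on the real line. Hence the central difference formula
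\[
\Phi'(0)\approx\sum_{n=1}^q\frac{(-1)^{n+1}(q!)^2}{n\,(q-n)!\,(q+n)!}\big(\Phi(n)-\Phi(-n)\big)
\]
has error at most $(q!)^2/(2q+1)!\le4^{-q}$. Its weights have total modulus $\Or(\log(2q))$. Take $q=\Or(L_0)$ and implement the sum by LCU. The index $\pm n$ controls only the rotations, so each $V_j$ is called twice.
\end{proof}

\subsection{Nodes from a rational approximation}

The partial fractions of a rational function can have very large coefficients. We avoid them by using the trapezoidal rule on a level curve of a Blaschke product. For quadrature contours adapted to the function by conformal maps, see~\cite{HHT}.

\begin{lemma}\label{lem:nodes}
Let $P$ be rational of degree at most $r$, with $|P|\le2$ on $\overline{\mathbb D}$. For every $q\ge1$ there are at most $(r+1)q$ nodes with $1<|z_k|\le3$, and weights with $\|c\|_1=\Or(\log(r+2))$, such that
\[
\Big|P(z)-\sum_k\frac{c_k}{z_k-z}\Big|\le2^{2-q}\qquad(|z|\le1).
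\]
\end{lemma}

\begin{proof}
Let $\BB$ be $z$ times the finite Blaschke product that has the same poles as $P$, counted with multiplicity and including $\infty$. Its degree is $n\le r+1$. Outside the disk we have $|\BB(z)|\ge|z|$. Also $P/\BB$ is holomorphic there and vanishes at $\infty$, so $|P|\le2|\BB|$.

For $2\le|w|\le3$ put $S=P/(1-(\BB/w)^q)$. On the disk $|\BB|\le1$, so $|S-P|\le2^{2-q}$. The function $S$ vanishes at $\infty$ and is regular at the poles of $P$. Its only possible poles are the $nq$ solutions $z_k$ of $\BB^q=w^q$. They satisfy $1<|z_k|\le3$ and are simple for almost every $w$. Then $S=\sum_kc_k/(z_k-z)$ with
\[
|c_k|=\Big|\frac{P(z_k)\BB(z_k)}{q\,\BB'(z_k)}\Big|\le\frac{18}{q\,|\BB'(z_k)|}.
\]
We average over $w$. The substitution $w=\BB(z)$, followed by the reflection $z\mapsto1/\bar z$, gives
\[
\int_{2\le|w|\le3}\sum_k\frac{\mathrm d^2w}{q|\BB'(z_k)|}
=\int_{2\le|\BB|\le3}|\BB'|\,\mathrm d^2z\le81\int_{\mathbb D}|\BB'|\,\mathrm d^2z .
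\]
The mean of $|\BB'|$ on $|z|=s<1$ is at most its mean on the unit circle, which is $n$. It is also at most $1/(1-s)$ by the Schwarz--Pick lemma. So the last integral is at most $2\pi(1+\ln n)$, and some $w$ gives the claimed weights.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{Upper bound for a general contour}

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a rectifiable Jordan curve of length $l$ in a disk $|z|=\Or(\alpha)$, with interior $\DD$. Let $f$ be holomorphic on $\DD$ and continuous up to $\Gamma$, with $|f|\le B$. Put $L_0=\log(2+Bl\gamma/\epsilon)$. For every $a\ge4$ there is an $(\Or(Bl\gamma),\epsilon)$-implementation of $f$ on $\CC(\DD,\alpha,\gamma)$ with $a$ ancilla qubits and
\[
Q=\Or\Big(\alpha\gamma L_0\Big(1+\frac{(1+l\gamma)L_0}{2^a}\Big)\Big).
\]
\end{theorem}

\begin{proof}
By a Neumann series, $\|R_A\|\le2\gamma$ within distance $\delta=1/(2\gamma)$ of $\Gamma$. Apply Lemma~\ref{lem:disc} with $q=\Or(L_0)$, and then Proposition~\ref{prop:batch}(i) with $b=a-4$.
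\end{proof}

By Proposition~\ref{prop:batch}(ii), this and all later upper bounds have unitary versions. These need doubly logarithmically many more ancilla qubits and a doubly logarithmic factor in $\beta$.

\subsection{A polynomial method for determinants}

\begin{lemma}\label{lem:minor}
Let the oracle be $U_\theta=V\ee^{\ii\theta G}V'$, with $V,V'$ unitary and $G$ Hermitian. Suppose $G$ has the eigenvalues $+1$ and $-1$ with multiplicity $g$ each, and otherwise $0$. For any algorithm, any record $\omega$ and any fixed $N\times k$ matrices $E,E'$, the function $\det(E^\dagger K_\omega(\theta)E')$ is a trigonometric polynomial of degree at most
\[
D=Q\min\{k,2^ag\}.
\]
\end{lemma}

\begin{proof}
Up to constant unitaries on both sides, a query equals $\ee^{\ii\theta G'}$ with $G'=\bigoplus_jn_jG$. The eigenvalues $\pm1$ of $G'$ have multiplicity at most $2^ag$ each. So the exterior power $\wedge^k\ee^{\ii\theta G'}$ is diagonal in a fixed basis, with entries $\ee^{\ii n\theta}$ where $|n|\le\min\{k,2^ag\}$. The matrix $E^\dagger K_\omega(\theta)E'$ is a product of constant matrices and at most $Q$ queries. Its determinant is the product of their $k$-th exterior powers.
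\end{proof}

The next proposition is the source of all our lower bounds. Recall $\Lambda$ and $g$ from~\eqref{eq:logs}.

\begin{proposition}\label{prop:key}
Let $A(t)=A_0+\mu tJ$, where $\|A_0\|\le\alpha/2$, $0<\mu\le\alpha/8$, and $J$ is a partial isometry of rank $g$. Suppose that for $-1\le t\le1$ a fixed submatrix of $f(A(t))$ equals $t^g\HH$, and that $s_{2k}(\HH)\ge10\epsilon$ for some $k\ge1$. Then every $(\beta,\epsilon)$-implementation of $f$ on these matrices has
\[
Q\ge\frac{\alpha\Lambda}{4\mu}\max\Big\{1,\frac{k}{2^ag}\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the oracle.}
Let $\Pi=J^\dagger J$, and let $W$ be a unitary with $W\Pi=J$. The unitary $(\sigma_x\otimes W)\exp(-\ii\theta\,\sigma_y\otimes\Pi)$ has top-left block $J\sin\theta$. Combine it with a fixed one-qubit dilation of $2A_0/\alpha$ by LCU with equal weights. The result $U_\theta$ has the form in Lemma~\ref{lem:minor}, with $G=-\ket1\bra1\otimes\sigma_y\otimes\Pi$.

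Let $\theta_0=\arcsin(2\mu/\alpha)$, so that $\sin\theta_0\le1/4$. For $|\theta|\le\theta_0$, the unitary $U_\theta$ block-encodes $A(t)$ with factor $\alpha$, where $t=\sin\theta/\sin\theta_0$. For other real $\theta$ it is still unitary, so~\eqref{eq:complete} still holds.

\emph{Step 2: one minor for each record.}
Compress the submatrix to the leading $2k$ left and right singular vectors of $\HH$. We may then assume that $\HH$ is $2k\times2k$. Definition~\ref{def:impl} gives $\|\HH\|\le\beta+\epsilon\le2\beta$.

From now on, sums run over accepted records. Let $T_\omega(\theta)$ be the corresponding compression of $\beta K_\omega(\theta)$. For $|\theta|\le\theta_0$, we apply Definition~\ref{def:impl} to $2k$ orthonormal inputs and obtain
\begin{equation}\label{eq:T}
T_\omega(\theta)=\lambda_\omega(\theta)\,t^g\HH+Z_\omega(\theta),\qquad\sum_\omega\|Z_\omega(\theta)\|_F^2\le2k\epsilon^2 .
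\end{equation}
Let the columns of $E_\omega$ and $E'_\omega$ be the leading $k$ left and right singular vectors of $T_\omega(\theta_0)$. Define
\[
\Delta_\omega(\theta)=\det\big(E_\omega^\dagger T_\omega(\theta)E'_\omega\big),\qquad
\Psi(\theta)=\Big(\sum_\omega|\Delta_\omega(\theta)|^{2/k}\Big)^{1/2}.
\]
By Lemma~\ref{lem:minor}, each $\Delta_\omega$ is a trigonometric polynomial of degree at most $D$, and so it extends to complex $\theta$. A sum of functions with subharmonic logarithms has a subharmonic logarithm. Hence
\[
h(\theta)=\ln\frac{\Psi(\theta)}{2\sqrt2\,\epsilon}
\]
is subharmonic on $\mathbb C$.

\emph{Step 3: three bounds on $h$.}
At $\theta_0$, Weyl's inequality gives
\[
|\Delta_\omega|^{1/k}\ge s_k(T_\omega)\ge|\lambda_\omega|s_{2k}(\HH)-s_{k+1}(Z_\omega)\ge10\epsilon|\lambda_\omega|-\|Z_\omega\|_F/\sqrt k .
\]
By the triangle inequality in $\ell^2$ and~\eqref{eq:T}, $\Psi(\theta_0)\ge(10-\sqrt2)\epsilon$. Therefore
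\begin{equation}\label{eq:h1}
h(\theta_0)\ge1 .
\end{equation}

For real $\theta$, the inequality of arithmetic and geometric means gives $|\Delta_\omega|^{2/k}\le\|T_\omega\|_F^2/k$. Put $t_1=\ee^{-\Lambda/g}$. If $|\theta|\le\theta_0$ and $|t|\le t_1$, then $|t|^g\|\HH\|\le\epsilon$, and~\eqref{eq:T} yields $\Psi(\theta)\le2\sqrt2\,\epsilon$. Thus
\begin{equation}\label{eq:h2}
h(\theta)\le0\qquad\text{if }|\theta|\le\theta_0\text{ and }|t|\le t_1 .
\end{equation}

For every real $\theta$,~\eqref{eq:complete} gives $\sum_\omega\|T_\omega\|_F^2\le2k\beta^2$. So $\Psi\le\sqrt2\beta$ and $h\le\Lambda$ on the real line. Each $\ee^{\pm\ii D\theta}\Delta_\omega$ is a polynomial in $\ee^{\pm\ii\theta}$. The maximum principle on the unit disk, applied to $\sum_\omega|\ee^{\pm\ii D\theta}\Delta_\omega|^{2/k}$, now gives
\begin{equation}\label{eq:h3}
h(\theta)\le\Lambda+\frac Dk\,|\operatorname{Im}\theta|\qquad(\theta\in\mathbb C).
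\end{equation}

\emph{Step 4: interpolation.}
On the annulus $1\le|\zeta|\le\ee$, put
\[
t=t_1(\zeta+\zeta^{-1})/2,\qquad\theta=\arcsin(t\sin\theta_0).
\]
Here $|t|\le\cosh1$ and $|t\sin\theta_0|\le1/2$. So $\theta$ is holomorphic in $\zeta$, and $|\theta|\le\frac\pi3|t|\sin\theta_0\le2\sin\theta_0$. We use~\eqref{eq:h2} on the inner circle and~\eqref{eq:h3} on the outer circle. The maximum principle gives
\[
h(\theta)\le\Big(\Lambda+\frac{2D\sin\theta_0}{k}\Big)\ln|\zeta| .
\]
The point $\theta_0$ corresponds to $\zeta=\ee^y$ with $\cosh y=\ee^{\Lambda/g}\le1+2\Lambda/g$. Hence $y\le2\sqrt{\Lambda/g}\le1/(2\Lambda)$. Together with~\eqref{eq:h1}, this gives
\[
1\le\frac12+\frac{D\sin\theta_0}{k\Lambda}.
\]
So $D\ge k\Lambda/(2\sin\theta_0)=\alpha\Lambda k/(4\mu)$, which is the claim.
\end{proof}

\subsection{Hard matrices with a bounded resolvent}

Assume $\gamma\ge3(g+1)$. Let $m\ge0$ be the largest integer such that
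\begin{equation}\label{eq:p}
p\,4^m\le\gamma/3,\qquad\text{where }p=g(2m+1)+1 .
\end{equation}
Then $p=\Or(\Lambda^3\log\gamma)$. Increasing $m$ by one at most triples $p$, so $4^m>\gamma/(36p)$.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge8$ and $\gamma\ge3(g+1)$. Let $\DD$ contain a disk $|z-z_0|<1$ with $|z_0|\le1$, and let $f$ be holomorphic on $\DD$. Let $X,Y\in\CC(\DD,1,\gamma/3)$, and let $u,v$ be vectors of norm at most $1$ with
\[
\|u^\dagger R_X(z)\|^2\le\gamma/3,\qquad\|R_Y(z)v\|^2\le\gamma/3\qquad(z\notin\DD).
\]
Define
\begin{equation}\label{eq:H}
\HH=\frac1{2\pi\ii}\oint\frac{f(z)}{(z-z_0)^p}\,R_Y(z)\,vu^\dagger R_X(z)\,\mathrm dz,
\end{equation}
where the contour consists of small circles around $z_0$ and the eigenvalues of $X$ and $Y$. If $s_{2k}(\HH)\ge10\epsilon$ for some $k\ge1$, then every $(\beta,\epsilon)$-implementation of $f$ on $\CC(\DD,\alpha,\gamma)$ has
\[
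Q\ge\frac{\alpha\gamma\Lambda}{144\,p}\max\Big\{1,\frac{k}{2^ag}\Big\}
=\Omega\Big(\frac{\alpha\gamma}{L^3}\Big(1+\frac{k}{2^aL^3}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Let $W(t)$ be the weighted shift $e_j\mapsto w_je_{j+1}$ on $\mathbb C^p$, with $e_p\mapsto0$. Its $p-1$ weights are $g$ repetitions of the pattern
\begin{equation}\label{eq:pattern}
\underbrace{2,\dots,2}_{m},\quad4^{-m}t,\quad\underbrace{2,\dots,2}_{m}.
\end{equation}
We call the middle weight a \emph{link}. Let $|t|\le1$. A run of consecutive weights that contains $j$ links contains at most $2m(j+1)$ twos, so its product has modulus at most $4^m$. If the run starts at the first weight or ends at the last, the bound improves to $2^m$. The product of all weights is $t^g$.

Put $R=(z-z_0-W(t))^{-1}$. It is lower triangular, with $R_{ij}=w_j\cdots w_{i-1}(z-z_0)^{j-i-1}$. For $z\notin\DD$ we have $|z-z_0|\ge1$, so~\eqref{eq:p} gives
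\begin{equation}\label{eq:Rbounds}
\|R\|\le\gamma/3,\qquad\|Re_1\|^2\le\gamma/3,\qquad\|e_p^\dagger R\|^2\le\gamma/3,\qquad|R_{p1}|\le1 .
\end{equation}
Now connect $X$ to $Y$ through this shift:
\[
A(t)=\begin{pmatrix}X&0&0\\e_1u^\dagger&z_0+W(t)&0\\0&ve_p^\dagger&Y\end{pmatrix},\qquad
R_{A(t)}=\begin{pmatrix}R_X&0&0\\Re_1u^\dagger R_X&R&0\\R_{p1}R_Yvu^\dagger R_X&R_Yve_p^\dagger R&R_Y\end{pmatrix}.
\]
By~\eqref{eq:Rbounds} and the hypotheses, every block of the resolvent has norm at most $\gamma/3$ for $z\notin\DD$. There are three nonzero block diagonals, so $\|R_{A(t)}(z)\|\le\gamma$. The spectrum of $A(t)$ lies in $\DD$.

We have $\|A(0)\|\le4$ and $A(t)=A(0)+4^{-m}tJ$, where $J$ is the partial isometry of rank $g$ supported on the links. In particular $A(t)\in\CC(\DD,\alpha,\gamma)$. Since $R_{p1}=t^g(z-z_0)^{-p}$, the lower left block of $f(A(t))$ is $t^g\HH$. Apply Proposition~\ref{prop:key} with $\mu=4^{-m}$.
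\end{proof}

If the dimension is required to be a power of two, we add a direct summand $z_0I$.

\subsection{The tradeoff on the unit disk}

\begin{theorem}\label{thm:rational}
Let $f$ be holomorphic on $\mathbb D$ with $|f|\le1$. Let $\alpha\ge8$, $\gamma\ge30$, $0<\epsilon\le1/2$, and define $r_\pm$ by~\eqref{eq:rpm}. The following hold on $\CC(\mathbb D,\alpha,\gamma)$.
\begin{enumerate}
\item[(i)] For every $a\ge4$ there is an $(\Or(\gamma\log(r_++2)),\epsilon)$-implementation of $f$ with
\[
Q=\Or\Big(\alpha\gamma\log\frac\gamma\epsilon\,\Big(1+\frac{r_++1}{2^a}\log\frac\gamma\epsilon\Big)\Big).
\]
\item[(ii)] If $\min\{\gamma,r_-\}\ge CL^4$, then every $(\beta,\epsilon)$-implementation of $f$, with any $a\ge0$, has
\[
Q=\Omega\Big(\frac{\alpha\gamma}{L^3}\Big(1+\frac{r_-}{2^aL^3}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho=1-1/(2\gamma)$. A Neumann series gives $\|R_A(z)\|\le2\gamma$ for $|z|\ge\rho$. Let $P$ be an approximant that attains $r_+$. Apply Lemma~\ref{lem:nodes} to $P(\rho z)$ with $q=\lceil\log_2(32\gamma/\epsilon)\rceil$, and rescale. This gives a sum $S(z)=\sum_kc_k/(z_k-z)$ with at most $(r_++1)q$ nodes in $\rho<|z|\le3$, and $|f-S|\le\epsilon/(4\gamma)$ on $|z|\le\rho$. Cauchy's formula on $|z|=\rho$ gives $\|f(A)-S(A)\|\le\epsilon/2$. Now use Proposition~\ref{prop:batch}(i) with error $\epsilon/2$.

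(ii) Let $\rho=1-3/\gamma$ and $z_0=0$. On $\mathbb C^n$ with basis $e_0,\dots,e_{n-1}$, take
\[
X=\rho\sum_{j=1}^{n-1}e_{j-1}e_j^\dagger,\qquad Y=X^\dagger,\qquad u=v=e_0 .
\]
For $|z|\ge1$ we have $\|R_X(z)\|\le1/(1-\rho)=\gamma/3$ and $\|u^\dagger R_X(z)\|^2\le1/(1-\rho^2)\le\gamma/3$. The same bounds hold for $Y$ and $v$. With $f=\sum_jf_jz^j$, formula~\eqref{eq:H} becomes
\begin{equation}\label{eq:Hdisk}
\HH_{ij}=\rho^{i+j}f_{i+j+p+1}.
\end{equation}
Let $h(z)=f(\rho z)$. Then $\rho^{p+1}\HH$ is the $n\times n$ corner of the compact operator obtained from $H_h$ by deleting its first $p$ columns. Hence $\lim_{n\to\infty}s_j(\HH)\ge s_{j+p}(H_h)$.

By Lemma~\ref{lem:aak} and the definition of $r_-$, we have $s_{r_-}(H_h)>10\epsilon$. So $s_{r_--p}(\HH)\ge10\epsilon$ for large $n$. Since $p=\Or(L^4)$, the hypothesis gives $r_-\ge2p+2$. Theorem~\ref{thm:lower} applies with $k=\lfloor(r_--p)/2\rfloor\ge r_-/4$.
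\end{proof}

An implementation remains one for any larger $\beta$ if we reject with a suitable extra probability. Result~\ref{res:rational} follows.

\section{Applications}\label{sec:app}

\subsection{Linear ordinary differential equations}

Let $\mathbb C_-$ be the open left half-plane.

\begin{theorem}\label{thm:ode}
Let $\epsilon\le1/2000$, $\beta\ge C\alpha\gamma$, $a\ge4$ and $CL^8\le\alpha T\le\alpha\gamma$. The optimal number of queries for a $(\beta,\epsilon)$-implementation of $\ee^{Tz}$ on $\CC(\mathbb C_-,\alpha,\gamma)$ is
\[
\widetilde\Theta\Big(\alpha\gamma\Big(1+\frac{\alpha T}{2^a}\Big)\Big).
\]
The lower bound holds for all $\beta\ge1$ and $a\ge0$ under the remaining assumptions.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\Gamma$ be the boundary of the rectangle $-3\alpha\le\operatorname{Re}z\le1/T$, $|\operatorname{Im}z|\le3\alpha$. On it $|\ee^{Tz}|\le\ee$. Every point within distance $\delta=1/T$ of $\Gamma$ has $\operatorname{Re}z\ge0$ or $|z|\ge2\alpha$, so the resolvent there is at most $\gamma$. Lemma~\ref{lem:disc} gives $\Or(\alpha TL)$ nodes with $\|c\|_1=\Or(\alpha)$. Apply Proposition~\ref{prop:batch}(i).

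\emph{Lower bound.} Rescaling $A$ preserves $\alpha T$ and $\alpha\gamma$, so we may take $\alpha=8$. The hypothesis makes $T$ at least a large multiple of $p^2$. In Theorem~\ref{thm:lower} take $z_0=-1$ and
\begin{equation}\label{eq:xj}
n=\Big\lfloor\frac{T}{800p}\Big\rfloor,\qquad x_j=\frac{-3+400\,\ii j}{T}\quad(1\le j\le n),\qquad u=v=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt T}.
\end{equation}
Let $X=Y=\operatorname{diag}(x_j)$. Then $|x_j|\le1/p$ and $\|u\|\le1$. For $\operatorname{Re}z\ge0$ we have $\|R_X(z)\|\le T/3\le\gamma/3$, and
\[
\|u^\dagger R_X(z)\|^2=\|R_Y(z)v\|^2\le T\sup_{y\in\mathbb R}\sum_{j\in\mathbb Z}\frac1{9+(y-400j)^2}\le T\Big(\frac19+\frac{\pi^2}{400^2}\Big)\le\frac\gamma3 .
\]

We evaluate~\eqref{eq:H} by residues. The residue at $z_0$ has rank at most $p$, because its range is spanned by the derivatives of $R_Y(z)v$ at $z_0$ of order less than $p$. Put $F(z)=\ee^{Tz}(1+z)^{-p}$. The other residues sum to $\mathcal L/T$, where
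\[
\mathcal L_{jj}=F'(x_j),\qquad\mathcal L_{jj'}=\frac{T}{400\,\ii}\cdot\frac{F(x_j)-F(x_{j'})}{j-j'}\quad(j\ne j').
\]
Since $|x_j|\le1/p$, we have $\ee^{-1}\le|1+x_j|^{-p}\le4$. So the diagonal entries satisfy
\[
|F'(x_j)|\ge\ee^{-4}(T-2p)\ge\ee^{-4}T/2 .
\]
The off-diagonal part is $T/(400\,\ii)$ times the commutator of $\operatorname{diag}(F(x_j))$ with the matrix $(1/(j-j'))_{j\neq j'}$. The latter has norm at most $\pi$ by Hilbert's inequality. Therefore
\[
s_n(\mathcal L/T)\ge\frac{\ee^{-4}}2-\frac{8\pi\ee^{-3}}{400}>\frac1{200}\ge10\epsilon .
\]
It follows that $s_{n-p}(\HH)\ge10\epsilon$. Theorem~\ref{thm:lower} applies with $k=\lfloor(n-p)/2\rfloor=\Omega(T/L^4)$.
\end{proof}

\subsection{Riesz projectors and the matrix sign function}

\begin{theorem}
Let $\epsilon\le1/2000$, $\beta\ge C\alpha\gamma$, $a\ge4$ and $\alpha\gamma\ge CL^8$. Let $f$ be the indicator of $\mathbb C_-$ or the function $\operatorname{sign}(\operatorname{Re}z)$. The optimal number of queries for a $(\beta,\epsilon)$-implementation of $f$ on $\CC(\mathbb C\setminus\ii\mathbb R,\alpha,\gamma)$ is $\widetilde\Theta(\alpha\gamma(1+\alpha\gamma/2^a))$.
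\end{theorem}

\begin{proof}
For the upper bound, integrate over the boundary of the rectangle $-3\alpha\le\operatorname{Re}z\le0$, $|\operatorname{Im}z|\le3\alpha$. For the sign function, use its mirror image as well. Apply Lemma~\ref{lem:disc} with $\delta=1/(2\gamma)$, and then Proposition~\ref{prop:batch}(i). The proof of that lemma approximates the contour integral whether or not the curve encloses the whole spectrum.

The off-diagonal blocks of the two matrix functions differ by a factor $-2$, so it suffices to prove the lower bound for the indicator. Take $\alpha=8$ and $z_0=-1$, and use~\eqref{eq:xj} with $T=\gamma$. Let $X=\operatorname{diag}(x_j)$ and $Y=-X^\dagger$. The previous estimates verify the hypotheses of Theorem~\ref{thm:lower} on $\ii\mathbb R$. Up to a matrix of rank $p$,
\[
\HH=-\mathcal K\operatorname{diag}\big((1+x_j)^{-p}\big),\qquad
\mathcal K_{jj'}=\frac1{6+400\,\ii(j-j')}=\int_0^\infty\ee^{-6y}\ee^{-400\,\ii(j-j')y}\,\mathrm dy .
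\]
The integrand is a positive semidefinite matrix. Keeping only $0\le y\le\pi/200$ gives $\mathcal K\succeq\frac{\pi}{200}\ee^{-3\pi/100}I$. Hence $s_{n-p}(\HH)\ge\frac{\pi}{200}\ee^{-1-3\pi/100}>1/200$, and we conclude as before.
\end{proof}

\subsection{Matrix polynomials}

Let $\alpha\ge8$, $\epsilon\le1/250$ and $CL^4\le d\le\gamma$. For $f(z)=z^d$ we have $r_+\le d$. The matrix~\eqref{eq:Hdisk} with $n=d$ has $d-p$ singular values equal to $\rho^{d-p-1}\ge(1-3/\gamma)^\gamma\ge1/25$. Theorems~\ref{thm:lower} and~\ref{thm:rational}(i) therefore show that, for $a\ge4$ and $\beta\ge C\gamma\log d$, the power $A^d$ takes
\[
\widetilde\Theta\big(\alpha\gamma(1+d/2^a)\big)
\]
queries on $\CC(\mathbb D,\alpha,\gamma)$.

A separation also holds for power-bounded matrices. This is the discrete form of the stability assumption in~\cite{Krovi}.

\begin{theorem}
Let $\alpha,\kappa\ge8$ and $\epsilon\le1/10$. Consider the matrices with $\|A\|\le\alpha$ and $\|A^s\|\le\kappa$ for all $s\ge0$.
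\begin{enumerate}
\item[(i)] There is an $(\Or(\kappa d),\epsilon)$-implementation of $z^d$ with $\Or(\alpha\kappa d\log(\kappa d/\epsilon))$ queries and $\log_2d+\Or(\log\log(\kappa d/\epsilon))$ ancilla qubits.
\item[(ii)] If $d\ge C\kappa^3\Lambda^{12}\log^3\kappa$, then every $(\beta,\epsilon)$-implementation of $z^d$ has $Q=\Omega\big(\alpha\kappa^2d/(2^a\Lambda^2)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The resolvent is at most $\kappa d$ for $|z|\ge1+1/d$. Apply Lemma~\ref{lem:disc} on $|z|=1+2/d$ with $\delta=1/d$, and then Lemma~\ref{lem:circuit}.

(ii) Let $\BB(z)=(z-\frac12)/(1-\frac z2)$. The Taylor coefficients of $\BB^n$ have modulus at most $C_0n^{-1/3}$ for an absolute constant $C_0$~\cite{SZ}. The orthogonal matrix $\frac12\big(\begin{smallmatrix}-1&\sqrt3\\\sqrt3&1\end{smallmatrix}\big)$, read as a map from (input, state) to (output, state), has transfer function $\BB$. A cascade of $n$ copies is a unitary map with $n$ internal states and transfer function $\BB^n$. We call it a \emph{filter}.

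Put $m=\lfloor\log_2\kappa\rfloor-2$ and $n=\lceil(C_0gm2^m)^3\rceil$. We define a matrix $Z(t)$ that moves amplitude along $d$ input sites, then $g$ segments, and then $d$ output sites. Each segment is a path of $2m+2$ sites whose middle edge has weight $t$. A filter joins the last site of each segment to the first site of the next. All other edges have weight $1$, and the last output site is sent to zero. For $|t|\le1$, the matrix $Z(t)$ is a contraction.

Let $\Sigma$ be diagonal, with entries $1,2,\dots,2^m,2^{-m},\dots,2^{-1},1$ on each segment and $1$ elsewhere. Put $A(t)=\Sigma Z(t)\Sigma^{-1}$. Its segments carry the weights~\eqref{eq:pattern}. So $\|A(0)\|\le2$ and $A(t)=A(0)+4^{-m}tJ$, with $J$ a partial isometry of rank $g$.

Let $\Pi_+$ and $\Pi_-$ project onto the sites with $\Sigma>1$ and $\Sigma<1$. Each has rank $gm$. A path from a site of $\Pi_-$ to a site of $\Pi_+$ crosses $j\ge1$ filters. So each nonzero entry of $\Pi_+Z(t)^s\Pi_-$ is a power of $t$ times a Taylor coefficient of some $\BB^{nj}$. It follows that
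\[
\|A(t)^s\|\le1+2\cdot2^m+4^m\|\Pi_+Z(t)^s\Pi_-\|\le1+2^{m+1}+4^mgm\,C_0n^{-1/3}\le2^{m+2}\le\kappa .
\]

Every path from an input site to an output site crosses each link once. So the corresponding block of $A(t)^d$ is $t^g\HH$, where $\HH$ is that block of $Z(1)^d$. The matrix $Z(1)^d$ is isometric on the input sites and leaves no amplitude on them. The segments and filters have total dimension at most $g(2m+2+n)\le d/2$. Hence $\HH$ is isometric on a subspace of dimension at least $d/2$. Apply Proposition~\ref{prop:key} with $k=\lfloor d/4\rfloor$ and $\mu=4^{-m}\le64/\kappa^2$.
\end{proof}

\subsection{Fractional powers}

A singularity on the boundary does not by itself force a large register. Let $f(z)=((1-z)/2)^\nu$ with $0<\nu<1$. This function is bounded and holomorphic on the disk $|z|<2$ slit along $[1,2]$. Cut the boundary of the slit disk into $\Or(\log\gamma)$ arcs, each of length at most half its distance from $|z|\le1-1/(2\gamma)$. On each arc, expand the Cauchy kernel about one point to order $\Or(\log(\gamma/\epsilon))$. This standard construction gives $r_+=\Or(\log\gamma\log(\gamma/\epsilon))$.

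By Theorem~\ref{thm:rational}(i), four ancilla qubits and $\widetilde\Or(\alpha\gamma)$ queries suffice for $f$ on $\CC(\mathbb D,\alpha,\gamma)$, for $\alpha\ge8$ and $\gamma\ge30$. In the range of the previous subsection, four ancilla qubits force $\widetilde\Omega(\alpha\gamma^2)$ queries for the entire function $z^{\lfloor\gamma\rfloor}$ on the same class.

\appendix

\section{Learning about the matrix in advance}\label{app}

The hard matrices depend on one parameter $t$, which an algorithm might try to learn before its input arrives. Allow a preliminary stage with unlimited quantum memory and $Q_0$ queries, where $Q_0$ is arbitrary but independent of the dimension. This stage has no access to $\psi$. It outputs a classical string $x$, which selects an algorithm with $a$ ancilla qubits and $Q$ queries. If $x$ has probability $\pi_x$, the record $(x,\omega)$ has the operator $\sqrt{\pi_x}K_{x,\omega}$. We require Definition~\ref{def:impl} for these operators.

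\begin{proposition}
Every lower bound above for error $2\epsilon$ also bounds $Q$ for two-stage implementations with error $\epsilon$.
\end{proposition}

\begin{proof}
All our classes are closed under direct sums. Take the direct sum of $n$ copies of the oracle $U_0$ from Proposition~\ref{prop:key}, and let $\pi^0$ be the resulting distribution of $x$. Some copy receives total query probability at most $Q_0/n$ in the preliminary stage. Replace this copy by $U_\theta$. By the hybrid argument~\cite{BBBV}, the purified final state of that stage moves by at most $2Q_0/\sqrt n$, for every $\theta$. Hence $\sum_x(\sqrt{\pi_x}-\sqrt{\pi^0_x})^2\le4Q_0^2/n$.

Now skip the preliminary stage and draw $x$ from $\pi^0$. This is an algorithm with $a$ ancilla qubits and $Q$ queries. Its error on the new oracles is at most $\epsilon+2\beta Q_0/\sqrt n$, which is at most $2\epsilon$ for large $n$. These oracles still have the form in Lemma~\ref{lem:minor}, and the matrix function still contains the submatrix $t^g\HH$. Steps 2 to 4 of the proof of Proposition~\ref{prop:key} use nothing else.
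\end{proof}

\end{document}
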